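# Aggregating Any-Order Partial Dependence Interactions: A $2^D$ versus $4^D$ Dichotomy under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Dependence Interaction Values (PDIVs) split a prediction into one term per feature subset. For $n$ rows and $T$ trees with $L$ leaves and depth $D$, Woodelf++ lists all of them in time $O(nTL2^D+TL4^D)$. The list is often too large to keep, so it is summarized by averaging a score of each PDIV over the rows. We ask whether the summary is cheaper than the list.

For continuous even scores and real-valued features, the answer depends only on whether the score is a polynomial, assuming the Strong Exponential Time Hypothesis (SETH). If it is not, as for the mean absolute PDIV, then the term $nTL2^D$ has the optimal exponent on datasets with at least $2^D$ rows. This holds even for one tree and one output number. If it is, as for the mean squared PDIV, we replace the factor $2^D$ by $(TL2^D)^\varepsilon$ for any $\varepsilon>0$, at an additive cost polynomial in $TL2^D$. Under SETH, the remaining factor $nTL$ is necessary.

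For a single tree, allowing $2^{O(D)}$ additive time, the best cost per row is therefore essentially $2^D$ for the $\ell_p$ importance when $p$ is an even integer, and $4^D$ for every other rational $p>0$.

## 1 Introduction

An analyst who examines a decision tree ensemble usually wants a ranking of its interactions, not a value for every interaction on every row. This paper determines how much time can be saved by asking only for the aggregated values.

> $n$: rows; $f$: features; $T$: trees; $D$: bound on the depth; $L$: bound on the leaves per tree; $Q=TL2^D$. Logarithms are binary, and $[\cdot]$ is an indicator.
>
> **Figure 1:** Notations.

### 1.1 Aggregated PDIVs

Let $M$ be an ensemble and $B$ a dataset with $n$ rows. As in the default Any-Order-PDIVs setting of [Wettenstein et al., 2026a], $B$ is both the background data and the explained data. We write $(c_S,b_{-S})$ for the point that takes the features in $S$ from $c$ and the others from $b$.

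**Definition 1 (PDV and PDIV).** For a row $c$ and feature sets $S$ and $X$,
$$
\mathit{PDV}_S(c)=\frac1n\sum_{b\in B}M(c_S,b_{-S}),\qquad
\mathit{PDIV}_X(c)=\sum_{S\subseteq X}(-1)^{|X\setminus S|}\mathit{PDV}_S(c).
$$

**Definition 2 (Score and Importance).** A *score* is a continuous even function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ that is not identically zero. We assume that it can be evaluated at rational points, to any requested number of bits, in polynomial time. The *importance* of $X$ and the *total importance* are
$$
I_\varphi(X)=\frac1n\sum_{c\in B}\varphi\big(\mathit{PDIV}_X(c)\big),\qquad
\mathit{Tot}_\varphi=\sum_X I_\varphi(X).
$$

We also write $I_\varphi$ for polynomials that are not even.

The score $|x|$ gives the mean absolute PDIV, the kind of importance used by [Hiabu et al., 2023]. The score $x^2$, together with the plain average, gives the variance of a PDIV. Up to scaling, this is the numerator of the H-statistic [Friedman and Popescu, 2008].

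### 1.2 Woodelf++ and Related Algorithms

FastPD [Liu et al., 2025] lists all PDIVs in time exponential in the number of features of a tree. Woodelf++ [Wettenstein et al., 2026a] improves this to
$$
O(nTL2^D+TL4^D),
$$
which is $4^D$ per row for a complete tree. On its two large benchmarks the output would occupy 125GB and 481GB, so those experiments compute every value and keep only averages. An aggregated output has at most $Q$ numbers, whatever $n$ is. Output size therefore gives no reason for the running time to contain the product $nQ$.

Other recent algorithms address different tasks. Woodelf-HD [Wettenstein et al., 2026b] speeds up the preprocessing for Background SHAP. TreeSweeper [Wettenstein et al., 2026c] computes global measures that vary one feature at a time. Quadrature-TreeSHAP [Wettenstein, Mitchell and Yu, 2026] and ReTRY [Kim et al., 2026] compute interaction indices of individual rows. The lower bound proved for ReTRY concerns the dimension of a stored linear state. We know of no earlier time lower bound for aggregated PDIVs.

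Polynomials are a known exception in other fine-grained problems. Even exponents escape the SETH lower bounds for the closest vector problem [Aggarwal et al., 2021], and approximability by polynomials governs the complexity of kernel matrix problems [Alman et al., 2020]. We credit the techniques that we borrow where they are used.

### 1.3 Contributions

Our results are easiest to state for one tree.

**Theorem 1 (Dichotomy).** *Assume SETH, and let $\varphi$ be a score. Consider the numbers $\gamma\ge1$ for which all importances $I_\varphi(X)$ of a single depth-$D$ tree with real-valued features can be computed in time $n\gamma^D+2^{O(D)}$, up to factors polynomial in the bit length. Their infimum is $2$ if $\varphi$ is a polynomial, and $4$ otherwise. The same holds for the single number $\mathit{Tot}_\varphi$.*

It follows from three results for ensembles, summarized in Table 1.

1. **Woodelf++ is optimal for non-polynomial scores** (Sect. 3). Under SETH, its exponent cannot be lowered for any fixed exponential growth rates of $n\ge2^D$, $T$ and $L$. The bound also applies to finding the largest PDIV, and to naming the subset with the largest mean absolute PDIV. For one tree and $n=2^D$, these tasks need essentially cubic time in the input size.

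2. **An exponential gain per row for polynomial scores** (Sect. 4). We reduce the term $nTL2^D$ to $nTL\,Q^\varepsilon$, with an additive term polynomial in $Q$. The main tool is a range counting structure for logarithmic dimension, which we derive from a theorem on committee elections.

3. **A matching bound for polynomial scores** (Sect. 5). Under SETH, the factor $nTL$ is necessary.

| Aggregate | Via Woodelf++ | Our algorithm | SETH lower bound |
|---|---|---|---|
| Non-polynomial score | $nTL2^D$ | – | $nTL2^D$ |
| Polynomial score | $nTL2^D$ | $nTL\,Q^\varepsilon$ | $nTL$ |
| Plain average | $nTL2^D$ | $nTL$ | – |
| Mean absolute value within $1\pm\varepsilon$ | $nTL2^D$ | $nTL\,\varepsilon^{-2}\log Q$ (randomized) | – |

**Table 1:** The terms of the running time that depend on $n$. Lower bounds hold up to a factor $2^{\varepsilon D}$ on the instance classes of Def. 3.

## 2 Preliminaries

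### 2.1 PDIVs on Decision Trees

Each split has the form "feature $\le$ threshold", and $M$ is the sum of its trees. A leaf $l$ has a value $\mathit{val}(l)$ and a set $P_l$ of at most $D$ path features. Its path restricts each feature $i\in P_l$ to an interval $J_{l,i}$ that is open on the left and closed on the right. For $S\subseteq P_l$, put
$$
\mathit{box}_{l,S}(c)=\prod_{i\in S}[c_i\in J_{l,i}],\qquad
\mathit{freq}_l(S)=\frac1n\sum_{b\in B}\mathit{box}_{l,S}(b).
$$
The leaf contributes $\mathit{val}(l)\,\mathit{freq}_l(P_l\setminus S)\,\mathit{box}_{l,S\cap P_l}(c)$ to $\mathit{PDV}_S(c)$. If $X\not\subseteq P_l$, these contributions cancel in pairs in $\mathit{PDIV}_X$. Hence
$$
\mathit{PDIV}_X(c)=\sum_{l:\,X\subseteq P_l}\mathit{val}(l)\sum_{S\subseteq X}(-1)^{|X\setminus S|}\,\mathit{freq}_l(P_l\setminus S)\,\mathit{box}_{l,S}(c).\tag{1}
$$
Only the at most $Q$ subsets of paths can have non-zero PDIVs. By "all importances" we mean the importances of these subsets.

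Call a function $F$ *centered on $X$* if it depends only on the features in $X$, and
$$
\sum_{b\in B}F(c_S,b_{-S})=0\quad\text{for every row }c\text{ and every }S\not\supseteq X.
$$

**Lemma 2.** *Suppose that $M=\sum_XF_X$ at all points $(c_S,b_{-S})$, where each $F_X$ is centered on $X$. Then $\mathit{PDIV}_X(c)=F_X(c)$ for every $X$ and every row $c$.*

*Proof.* The assumption gives $\mathit{PDV}_S(c)=\sum_{X\subseteq S}F_X(c)$. Apply Möbius inversion. ∎

### 2.2 SETH and the Cost Model

We use SETH [Impagliazzo and Paturi, 2001] in its equivalent sparse form [Impagliazzo et al., 2001]:

> For every $\varepsilon>0$ there are constants $q$ and $\zeta$ such that satisfiability of $q$-CNF formulas with $N$ variables and at most $\zeta N$ clauses cannot be decided in time $O(2^{(1-\varepsilon)N})$.

If SETH is assumed for randomized algorithms, our lower bounds cover them too.

**Definition 3 (Instance Classes).** Fix rationals $\nu\ge1$, $\tau\ge0$ and $0<\lambda\le1$. The class $\mathcal I(\nu,\tau,\lambda)$ consists of the instances, each given with a depth bound $D$, that satisfy
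$$
n\le2^{\nu D},\qquad T\le2^{\tau D},\qquad L\le2^{\lambda D},\qquad f\le D^2 .
$$

Woodelf++ takes time $O(2^{(\nu+\tau+\lambda+1)D})$ on this class. The case $\tau=0$ is a single tree.

Our upper bounds count arithmetic operations, comparisons and evaluations of $\varphi$. On fixed-point inputs, the deterministic algorithms run on an ordinary RAM with overhead polynomial in the bit length. Our lower bounds are for the ordinary RAM. The hard inputs use $O(D)$-bit fixed-point numbers, and answers are needed only to within an additive error $2^{-O(D)}$.

## 3 A Lower Bound for Non-Polynomial Scores

**Theorem 3.** *Assume SETH. Fix $\nu,\tau,\lambda$ as in Def. 3 and $\varepsilon>0$. None of the following tasks can be solved on $\mathcal I(\nu,\tau,\lambda)$ in time $O(2^{(\nu+\tau+\lambda+1-\varepsilon)D})$:*

1. *computing $\mathit{Tot}_\varphi$, for any fixed non-polynomial score $\varphi$;*
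2. *computing $\max_{X,\,c\in B}|\mathit{PDIV}_X(c)|$;*
3. *finding a set $X$ with the largest mean absolute PDIV.*

### 3.1 Encoding a Function in the PDIVs

**The simple approach.** The address function of Boolean analysis [O'Donnell, 2014] reads $h$ bits and returns the one of $2^h$ further variables that they point to. On uniform data it has $4^h$ non-zero PDIVs per row, so listing them is expensive. However, they all have the same magnitude, and aggregating them is trivial.

**The full construction.** We split the variables of a formula into groups, as in [Williams, 2005]. The first group $u$ will be a choice of tree and path. The second group $v$ will be a choice of subset of that path. The third group $a$ will be a choice of row.

The difficulty is $v$, since a tree cannot test which subset is being explained. We solve this with *shifted addresses*. Shifting an address by a mask $\mu$ multiplies its coefficient on the subset $v$ by $(-1)^{\mu\cdot v}$. A combination of $2^\rho$ shifts can therefore express any function of $\rho$ bits of $v$. The tree evaluates only one shift on each input, and the average over the background adds them up.

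**Lemma 4 (Embedding).** *Let $t\ge0$, $1\le k\le h\le r$ and $s,w,\rho\ge1$ be integers, and put*
$$
m=\lceil (t+k)/s\rceil,\qquad \Delta=2m+2w+3\rho .
$$
*Let $u\in\{0,1\}^{t+k}$, $v\in\{0,1\}^h$ and $a\in\{0,1\}^r$. Let $G=G_1+\dots+G_w$, where each real function $G_j(u,v,a)$ reads at most $\rho$ fixed bits of $v$ and at most $\rho$ fixed bits of $a$. Let $\beta(a)$ read at most $\rho$ fixed bits of $a$.*

*There is an instance with*
$$
T=2^t,\quad \text{depth}\le h+\Delta,\quad L\le2h\,2^{k+\Delta},\quad n\le2^{r+\Delta},\quad f\le h+m2^s+w+2,
$$
*in which every row has a label $a$ and all labels are equally frequent. It has pairwise distinct feature sets $X_{u,v}$ and $X'_{u,v}$ such that, for every row $c$ with label $a$:*

- *(a) $|\mathit{PDIV}_{X_{u,v}}(c)|=|G(u,v,a)+\beta(a)|$;*
- *(b) $|\mathit{PDIV}_{X'_{u,v}}(c)|$ does not depend on $\beta$, and is at most $2^\Delta\max_j\|G_j\|_\infty$;*
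- *(c) all other PDIVs are zero.*

*Proof.* Expand each $G_j$ in the Fourier basis of the bits of $v$ that it reads:
$$
G_j(u,v,a)=\sum_\mu\widehat G_{j,\mu}(u,a)\,(-1)^{\mu\cdot v}.\tag{2}
$$
Here $\mu\in\{0,1\}^h$ ranges over all masks supported on those bits. Let $K$ be the number of pairs $(j,\mu)$, so $w\le K\le w2^\rho$.

**The data.** There is one row for each tuple $(a,e,\eta,\sigma)$, where $e\in\{\pm1\}^m$, $\eta=(\eta_0,\dots,\eta_w)\in\{\pm1\}^{w+1}$, and $\sigma$ is a pair $(j,\mu)$. Its features are as follows.

- The *address* $x_1,\dots,x_h$ consists of the first $h$ bits of $a$.
- Cut the positions of $u$ into $m$ chunks of at most $s$ bits. There is a *tag* $z_{i,\xi}$ for each chunk $i$ and each possible value $\xi$ of that chunk. Its value is $e_i$.
- The *keys* are $y_0,\dots,y_w$. The sign of $y_j$ is $\eta_j$. Its magnitude is one plus the number formed by the bits of $a$ that $G_j$ reads. For $j=0$, we use the bits that $\beta$ reads.
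- The *selector* is $\sigma$, encoded as a number in $\{1,\dots,K\}$.

The bounds on $n$ and $f$ follow. From now on we regard $G_j$ and $\widehat G_{j,\mu}$ as functions of $|y_j|$ in place of $a$, and $\beta$ as a function of $|y_0|$. They are then defined also at points that mix two rows.

**The model.** Let $Z_u$ be the set of $m$ tags that match the chunks of $u$. This set determines $u$. Let $\bar u\in\{0,1\}^h$ be the last $k$ bits of $u$ followed by zeros, and put
$$
\chi_u=\prod_{z\in Z_u}z\cdot\prod_{j=0}^w\operatorname{sign}(y_j).
$$
At a point whose selector is $(j,\mu)$, define
$$
M=2^h\sum_u\chi_u\Big(K\,\widehat G_{j,\mu}(u,|y_j|)\,[x=\bar u\oplus\mu]+\beta(|y_0|)\,[x=\bar u]\Big).\tag{3}
$$
We use one tree for each value of the first $t$ bits of $u$. It computes its part of the sum in three stages.

1. It finds $\sigma$ by binary search, with $\lceil\log K\rceil\le\rho+w-1$ splits.
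2. It reads the first $k$ address bits. It reads the remaining ones for as long as they agree with the suffix of $\mu$ or with the zero string, and outputs $0$ once they agree with neither. For each $\sigma$, this stage has at most $2h\,2^k$ outcomes.
3. At most two values of $u$ now contribute. The tree reads their tags, all key signs, and the magnitudes $|y_j|$ and $|y_0|$. This takes at most $2m+(w+1)+2\rho$ splits.

The bounds on the depth and on $L$ follow.

**The PDIVs.** Substitute the identity $2^h[x=x']=\sum_v(-1)^{v\cdot(x\oplus x')}$ into Formula 3. With
$$
\psi_{u,v}=\chi_u\,(-1)^{v\cdot(x\oplus\bar u)},\qquad
H_{u,v}=K\,\widehat G_{j,\mu}(u,|y_j|)\,(-1)^{\mu\cdot v},\qquad
G_{u,v}=\sum_{i=1}^wG_i(u,v,|y_i|),
$$
we obtain
$$
M=\sum_{u,v}\psi_{u,v}\,(G_{u,v}+\beta)+\sum_{u,v}\psi_{u,v}\,(H_{u,v}-G_{u,v}).\tag{4}
$$
Define
$$
X_{u,v}=\{x_i:v_i=1\}\cup Z_u\cup\{y_0,\dots,y_w\},\qquad X'_{u,v}=X_{u,v}\cup\{\sigma\}.
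$$
These sets are pairwise distinct. The $(u,v)$ term of the first sum depends only on $X_{u,v}$, and that of the second sum only on $X'_{u,v}$.

We claim that each term is centered on its set $X$. Fix a row $c$ and a set $S\not\supseteq X$, and sum the term at $(c_S,b_{-S})$ over all rows $b$.

- Suppose $X\setminus S$ contains a key $y_j$. Flipping $\eta_j$ permutes the rows $b$ and negates the term, so the sum is zero.
- Suppose $X\setminus S$ contains a tag of chunk $i$. The same argument applies to flipping $e_i$, because $X$ contains exactly one tag of that chunk.
- Suppose $X\setminus S$ contains $\sigma$, so the term belongs to the second sum. By Formula 2, the average of $H_{u,v}$ over $\sigma$, with the other features fixed, is $G_{u,v}$. The sum is again zero.
- Otherwise, $X\setminus S$ is a non-empty set of address bits. As a function of $b$, the term is a constant times the $\pm1$ parity of these bits. They are uniformly distributed, so the sum is zero.

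By Lemma 2, the terms of Formula 4 are exactly the PDIVs. Since $|\psi_{u,v}|=1$, this proves (a) and (c). For (b), the difference $H_{u,v}-G_{u,v}$ does not involve $\beta$. Its magnitude is at most $(K+w)\max_j\|G_j\|_\infty$, and $K+w\le2^\Delta$. ∎

### 3.2 From Satisfiability to Importance

A non-polynomial score can test whether a bounded integer is zero. Appendix A proves the following variant of an argument of [Leshno et al., 1993].

**Lemma 5.** *Let $\varphi$ be a non-polynomial score and let $w\ge1$. There are dyadic rationals $\alpha_i,\beta_i$ and reals $\omega_i$, for $0\le i\le w$, such that*
$$
[g=0]=\sum_{i=0}^w\omega_i\big(\varphi(\alpha_ig+\beta_i)-\varphi(\alpha_ig)\big)\qquad\text{for all }g\in\{0,\dots,w\}.
$$
*For fixed $\varphi$ and $w$, the $\omega_i$ can be approximated in time polynomial in the number of requested bits.*

*Proof of Theorem 3.* Put $\theta=\nu+\tau+\lambda+1$, and suppose that one of the tasks can be solved in time $O(2^{(\theta-\varepsilon)D})$. We may assume $\varepsilon<1$. Choose a rational $\delta>0$ with
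$$
(\theta-\varepsilon)(1+2\delta/\lambda)\le\theta-\varepsilon/2.\tag{5}
$$

**Parameters.** Take a $q$-CNF formula with $N$ variables and at most $\zeta N$ clauses. Set
$$
h=\lceil N/\theta\rceil,\quad t=\lceil\tau h\rceil,\quad k=\lceil\lambda h\rceil,\quad r=\lceil\nu h\rceil+2,\quad D=\lceil(1+2\delta/\lambda)h\rceil.\tag{6}
$$
After adding unused variables, an assignment is a triple $(u,v,a)$ as in Lemma 4, and the formula ignores the last two bits of $a$.

Split the clauses into $w$ blocks of at most $\lceil\zeta N/w\rceil$ clauses. Let $g_j(u,v,a)$ be $1$ if block $j$ contains a violated clause, and $0$ otherwise. The sum $g=\sum_jg_j$ lies in $\{0,\dots,w\}$ and vanishes exactly on satisfying assignments.

Take $\rho=q\lceil\zeta N/w\rceil+2$. Choose the constants $w$ and $s$ large enough that $\Delta\le\delta h$ for all large $N$. For such $N$, the instances of Lemma 4 satisfy
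$$
\text{depth}\le D,\qquad n\le2^{\nu h+\delta h+3}\le2^{\nu D},\qquad L\le2h\,2^{\lambda h+\delta h+1}\le2^{\lambda D}.
$$
They also have $T\le2^{\tau D}$ and $f=O(D)$, so they belong to $\mathcal I(\nu,\tau,\lambda)$.

Each leaf value requires one Fourier coefficient, which takes $2^\rho\le2^D$ evaluations of some $G_j$. Building an instance therefore takes time
$$
(n+TL2^D)\,D^{O(1)}\le2^{(\theta-1)D}D^{O(1)}.
$$
By Formula 5, building an instance and solving the task on it take $O(2^{(1-\varepsilon/(2\theta))N})$ time in total. This exponent does not depend on $q$ or $\zeta$. To contradict SETH, it remains to decide the formula with a constant number of instances.

**Task 1.** Take $G_j=\alpha g_j$ and a constant $\beta$. Since $\varphi$ is even and $\varphi(0)=0$, the total importance is
$$
\mathit{Tot}(\alpha,\beta)=2^{-r}\sum_{u,v,a}\varphi\big(\alpha g(u,v,a)+\beta\big)+E(\alpha).
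$$
The term $E(\alpha)$ comes from the sets $X'_{u,v}$ and does not depend on $\beta$. By Lemma 5, the number of satisfying triples is
$$
2^r\sum_{i=0}^w\omega_i\big(\mathit{Tot}(\alpha_i,\beta_i)-\mathit{Tot}(\alpha_i,0)\big).
$$
This integer can be recovered from $2(w+1)$ answers of accuracy $2^{-O(D)}$.

**Task 2.** Take $G_j=-g_j$ and $\beta=2^\Delta+w$. The largest absolute PDIV equals $2^\Delta+w$ if the formula is satisfiable. Otherwise it is at most $2^\Delta+w-1$.

**Task 3.** Let the last two bits of $a$ choose the functions:
$$
(G_j,\beta)=\begin{cases}(g_j,\,-1)&\text{if they are }00,\\(-g_j,\,w)&\text{if they are }01,\\(0,\,2^{\Delta+2})&\text{otherwise.}\end{cases}
$$
For $g\in\{0,\dots,w\}$ we have $|g-1|+|w-g|=w-1+2[g=0]$. The mean absolute PDIV of $X_{u,v}$ is therefore
$$
2^{\Delta+1}+\frac{w-1}4+\frac12\Pr_a\big[g(u,v,a)=0\big].
$$
Every other set has mean absolute PDIV at most $2^\Delta$. A maximizer is thus some $X_{u,v}$, and $(u,v)$ extends to a satisfying assignment whenever the formula has one. We try all $2^r\le n$ values of $a$, which fits in the time bound. ∎

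## 4 A Faster Algorithm for Polynomial Scores

**The linear case.** Weighted sums of PDIVs can be aggregated leaf by leaf, with standard tools.

**Proposition 6.** *Given weights $\omega_c$, all sums $\sum_{c\in B}\omega_c\,\mathit{PDIV}_X(c)$ can be computed in time $O(nTL+QD)$. Given unit-cost Cauchy samples and $0<\varepsilon<1$, all mean absolute PDIVs can be approximated within a factor $1\pm\varepsilon$, with probability at least $1-1/Q$, in time $O((nTL+QD)\,\varepsilon^{-2}\log Q)$.*

*Proof.* For each row $c$ and leaf $l$, compute the bit mask $\{i\in P_l:c_i\in J_{l,i}\}$. These are the decision patterns of [Wettenstein et al., 2026b], and traversing the trees finds them in $O(nTL)$ time.

At each leaf, form a weighted and an unweighted histogram of the masks. Summing over supersets gives $\sum_c\omega_c\mathit{box}_{l,S}(c)$ and $\mathit{freq}_l(S)$ for all $S$. A Möbius transform then gives the inner sums of Formula 1 for all $X$. Each transform costs $O(2^DD)$ per leaf. Contributions to equal sets are merged by radix sorting.

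For the second claim, we use the sketch of [Indyk, 2006]. With independent standard Cauchy weights, the sum for $X$ is distributed as $\sum_c|\mathit{PDIV}_X(c)|$ times a standard Cauchy variable. The median magnitude over $O(\varepsilon^{-2}\log Q)$ repetitions is within a factor $1\pm\varepsilon$ of this scale with probability at least $1-Q^{-2}$. Take a union bound over $X$. ∎

In particular, computing only the plain averages does not require the factor $2^D$ per row.

**Higher degrees.** Powers of a PDIV mix different leaves and trees, so histograms of masks no longer suffice. We expand powers into products over leaves, as [Gajewski et al., 2025] do for squared prediction gaps. This produces many boxes, and testing every row against each of them would be slower than Woodelf++. However, each box involves only the features of one path. The next lemma lets us charge a row to all the boxes of a path at once.

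**Lemma 7 (Orthant Counting).** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Suppose we are given $n$ points and at most $R$ corners in $\mathbb R^d$, where $d\le\log R$. In deterministic time $O(nR^\varepsilon+R^C)$, we can find for every corner $o$ the number of points $c$ with $c\le o$ in all coordinates.*

The proof is in Appendix B. A table of all cells cut out by the corners could have $(R+1)^d$ entries, which is not polynomial. The structures of [Chan, 2017] for logarithmic dimension use nearly linear space and have sublinear query time. Here we need an arbitrarily small query exponent, and we can afford any polynomial space.

**Theorem 8.** *Let $\varphi$ be a polynomial of degree $p\ge1$ with $\varphi(0)=0$, and let $\varepsilon>0$. All importances $I_\varphi(X)$ can be computed deterministically in time*
$$
O\big(nTL\,Q^\varepsilon+Q^{C}\big),
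$$
*where $C$ depends only on $p$ and $\varepsilon$.*

*Proof.* The algorithm has four steps.

1. Compute all values $\mathit{freq}_l(S)$ as in Proposition 6. Formula 1 now expresses each $\mathit{PDIV}_X$ as a linear combination of at most $Q$ box indicators on the features $X$.
2. Expand $\varphi(\mathit{PDIV}_X)$. An intersection of boxes is a box, so this gives at most $pQ^p$ box indicators. Write each non-empty box as a signed sum of at most $2^D$ orthants $\{c:c\le o\}$. Replace infinite coordinates by numbers outside the range of the data.
3. Assign each $X$ to one leaf $l$ with $X\subseteq P_l$, and view its orthants in $\mathbb R^{P_l}$. A leaf receives at most $2^D$ sets, and hence at most $R=pQ^{p+2}$ orthants. Their dimension is at most $D\le\log R$.
4. At each leaf, apply Lemma 7 with exponent $\varepsilon/(p+2)$ to the rows restricted to $P_l$. Substitute the counts into the expansions and divide by $n$.

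Step 4 costs $O(nQ^\varepsilon)+Q^{O(1)}$ per leaf. The other steps cost $O(nTL)+Q^{O(1)}$ in total. ∎

## 5 A Lower Bound for Polynomial Scores

**Theorem 9.** *Assume SETH. Fix a polynomial score $\varphi$, parameters $\nu,\tau,\lambda$ as in Def. 3, and $\varepsilon>0$. Then $\mathit{Tot}_\varphi$ cannot be computed on $\mathcal I(\nu,\tau,\lambda)$ in time $O(2^{(\nu+\tau+\lambda-\varepsilon)D})$.*

*Proof.* Suppose that it can, with $\varepsilon<\lambda$. This time put $\theta=\nu+\tau+\lambda$. Given a $q$-CNF formula with $N$ variables and at most $\zeta N$ clauses, choose $\delta,h,t,k,r,D$ by Formulas 5 and 6. After padding, an assignment is a triple
$$
(u',u'',a)\in\{0,1\}^t\times\{0,1\}^k\times\{0,1\}^r.
$$
Split the clauses into $w$ blocks of at most $s$ clauses. Choose the constant $s$ so that $w\le\delta h$ for large $N$.

**The data.** There is one row for each pair $(a,\eta)$ with $\eta=\pm1$. For each block $j$, and each assignment $\xi$ to its at most $qs$ variables from $(u',u'')$, a Boolean feature $z_{j,\xi}$ records whether $\xi$ and $a$ satisfy the block. A further feature $y$ has sign $\eta$. Its magnitude is one plus the number formed by the first $k$ bits of $a$.

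**The model.** There is one tree for each $u'$. It determines $y$ with $k+1$ splits and interprets $|y|-1$ as $u''$. It then tests, in a chain, the $w$ features $z_{j,\xi}$ that agree with $(u',u'')$. For a parameter $\beta$, it outputs
$$
\operatorname{sign}(y)\big([\text{all }w\text{ features equal }1]+2^{-t}\beta\big).
$$
The instance has $n=2^{r+1}$, $T=2^t$, $L\le2^{k+1}(w+1)$, depth at most $k+1+w$, and $f=O(D)$. For large $N$ it lies in $\mathcal I(\nu,\tau,\lambda)$. Building it takes $(n+TL)D^{O(1)}=O(2^{(\theta-\varepsilon)D})$ time.

**The total importance.** Let $\pi(u'')$ be $2^{-r}$ times the number of pairs $(u',a)$ that complete $u''$ to a satisfying assignment. Flipping $\eta$ shows that the mean prediction is zero. For a row $c$ whose feature $y$ encodes $u''$, it follows that
$$
\mathit{PDIV}_{\{y\}}(c)=\operatorname{sign}(c_y)\big(\pi(u'')+\beta\big).
$$
The parameter $\beta$ enters $M$ only through the term $\beta\operatorname{sign}(y)$, which is centered on $\{y\}$. By Lemma 2 and linearity, no other PDIV depends on $\beta$. Therefore
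$$
\mathit{Tot}_\varphi=2^{-k}\sum_{u''}\varphi\big(\beta+\pi(u'')\big)+E,
$$
where $E$ does not depend on $\beta$.

Let $p\ge2$ be the degree of $\varphi$, and let $\varphi_p$ be its leading coefficient. Since $\varphi$ is even, it has no term of degree $p-1$. The coefficient of $\beta^{p-1}$ in $\mathit{Tot}_\varphi$ is thus $p\,\varphi_p2^{-k-r}$ times the number of satisfying assignments. We obtain it by interpolation from $\beta=0,\dots,p$, and accuracy $2^{-O(D)}$ suffices to tell whether it is zero. This decides the formula in time $O(2^{(1-\varepsilon/(2\theta))N})$, contradicting SETH. ∎

*Proof of Theorem 1.* For one tree, $L\le2^D$ and $Q\le4^D$. Woodelf++ achieves $\gamma=4$ for every score, and Theorem 8 achieves every $\gamma>2$ for polynomial scores.

Conversely, suppose that $\mathit{Tot}_\varphi$ can be computed in time $n\gamma^D+2^{CD}$, up to polynomial factors. Take $\tau=0$, $\lambda=1$ and an integer $\nu\ge\max(1,C)$. On $\mathcal I(\nu,0,1)$, the running time is $2^{(\nu+\log\gamma)D}D^{O(1)}$. Theorem 3 forces $\gamma\ge4$ for non-polynomial scores, and Theorem 9 forces $\gamma\ge2$ for polynomial ones. ∎

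## 6 Conclusion

Under SETH, finding the interaction with the largest mean absolute PDIV has the same worst-case exponent as listing every PDIV of every row, and Woodelf++ attains that exponent. On large datasets, the factor $2^D$ can essentially be removed by switching to a polynomial score or by accepting a small relative error.

These results are asymptotic, and we report no experiments. The exponent $C$ in Theorem 8 is large, so that theorem matches Theorem 9 only when $n$ is a large power of $Q$. The exact complexity of the mean squared PDIV near $n=2^D$ remains open.

The hard trees also use many thresholds on a few features, which is unavoidable for Theorem 1. If each feature has only a constant number of thresholds in the ensemble, every leaf can keep a histogram over the $2^{O(D)}$ bins of its path features. Every score can then be aggregated in time $O(nTLD)+Q^{O(1)}$.

## References

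- **[Aggarwal et al., 2021]** D. Aggarwal, H. Bennett, A. Golovnev, N. Stephens-Davidowitz. Fine-grained hardness of CVP(P): Everything that we can prove (and nothing else). *SODA*.
- **[Alman et al., 2020]** J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. *FOCS*.
- **[Bentley, 1980]** J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*.
- **[Chan, 2017]** T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. *SoCG*.
- **[Friedman and Popescu, 2008]** J. H. Friedman, B. E. Popescu. Predictive learning via rule ensembles. *Annals of Applied Statistics*.
- **[Gajewski et al., 2025]** M. Gajewski, A. Karczmarz, M. Rapicki, P. Sankowski. Accurate estimation of feature importance faithfulness for tree models. *AAAI*.
- **[Haussler and Welzl, 1987]** D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*.
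- **[Hiabu et al., 2023]** M. Hiabu, J. T. Meyer, M. N. Wright. Unifying local and global model explanations by functional decomposition of low dimensional structures. *AISTATS*.
- **[Impagliazzo and Paturi, 2001]** R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *JCSS*.
- **[Impagliazzo et al., 2001]** R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*.
- **[Indyk, 2006]** P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*.
- **[Jiang et al., 2020]** Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. *STOC*.
- **[Kim et al., 2026]** U. Kim, W. Kang, S. Choi, S. Lee. ReTRY: Reusable tree representations yielding explanations across interaction orders and indices. arXiv:2612.16101.
- **[Leshno et al., 1993]** M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
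- **[Liu et al., 2025]** J. Liu, T. Steensgaard, M. N. Wright, N. Pfister, M. Hiabu. Fast estimation of partial dependence functions using trees. *ICML*.
- **[O'Donnell, 2014]** R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press.
- **[Wettenstein et al., 2026a]** R. Wettenstein, A. Nadel, U. Boker. Woodelf++: A fast and unified partial dependence plot algorithm for decision tree ensembles. arXiv:2605.14578.
- **[Wettenstein et al., 2026b]** R. Wettenstein, A. Nadel, U. Boker. WOODELF-HD: Efficient Background SHAP for high-depth decision trees. arXiv:2604.10569.
- **[Wettenstein et al., 2026c]** R. Wettenstein, A. Nadel, U. Boker. TreeSweeper: Expected permutation feature importance for decision tree ensembles. arXiv:2612.14985.
- **[Wettenstein, Mitchell and Yu, 2026]** R. Wettenstein, R. Mitchell, P. Yu. Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497.
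- **[Williams, 2005]** R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*.

## A Proof of Lemma 5

For dyadic $\alpha$ and $\beta$, consider the vector
$$
\big(\varphi(\alpha g+\beta)-\varphi(\alpha g)\big)_{g=0}^w\in\mathbb R^{w+1}.
$$
We show that these vectors span $\mathbb R^{w+1}$. If they do not, some non-zero vector $(e_g)$ is orthogonal to all of them. By continuity, for every real $\alpha$, the sum $\sum_ge_g\varphi(\alpha g+\beta)$ is constant in $\beta\in\mathbb R$.

The same then holds for the convolution $\psi$ of $\varphi$ with any smooth, compactly supported function. Differentiate once in $\beta$ and $i$ times in $\alpha$, and set $\alpha=0$. This gives
$$
\Big(\sum_{g=0}^we_g\,g^i\Big)\,\psi^{(i+1)}(\beta)=0\qquad\text{for all }\beta.
$$
The Vandermonde matrix is invertible, so the first factor is non-zero for some $0\le i\le w$. Hence $\psi$ is a polynomial of degree at most $w$. The function $\varphi$ is a pointwise limit of such convolutions, so it is also a polynomial of degree at most $w$. This is a contradiction.

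Choose $w+1$ of the vectors that form a basis, and express $([g=0])_{g=0}^w$ in it. The coefficients $\omega_i$ solve a fixed invertible linear system whose entries can be approximated in polynomial time. So the $\omega_i$ can be approximated in polynomial time too. ∎

## B The Orthant Counting Algorithm

This section proves Lemma 7. The idea is that comparing a point with a constant number of well-chosen corners settles most of its coordinate comparisons with every other corner. We choose these corners by an election in which the coordinates vote.

### B.1 Small Committees

Consider finitely many voters and candidates. Voter $i$ gives candidate $o$ a utility $U_i(o)\in\mathbb R\cup\{-\infty\}$. For a set $A$ of candidates, let $U_i(A)=\max_{o\in A}U_i(o)$. The voter *prefers $o$ to $A$* if $U_i(o)>U_i(A)$.

The next lemma is a weak form of the theorem of [Jiang et al., 2020]. We include a version of their argument for completeness.

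**Lemma 10.** *For every $0<\delta<1$ there is a constant $\kappa(\delta)$ such that every election has a set $A$ of at most $\kappa(\delta)$ candidates with the following property: each candidate is preferred to $A$ by at most a $\delta$ fraction of the voters.*

*Proof.* The claim is vacuous if there are no candidates. Let $V$ be the set of voters, let $t=\lceil8/\delta\rceil$, and consider any $W\subseteq V$.

Draw a candidate $o$ and the entries of a $t$-tuple $A'$ independently from any one distribution. By symmetry, each voter prefers $o$ to $A'$ with probability at most $1/(t+1)$. The minimax theorem therefore gives a distribution on $t$-tuples $A'$ such that
$$
\sum_{i\in W}\Pr\big[U_i(o)>U_i(A')\big]\le\frac{|W|}{t+1}\qquad\text{for every candidate }o.
$$
Let $m_i$ be a median of $U_i(A')$. By this inequality, each $o$ has $U_i(o)>m_i$ for at most $2|W|/(t+1)$ voters in $W$. By averaging, some tuple $A'$ has $U_i(A')\ge m_i$ for at least half of $W$. Add this tuple to $A$, and remove these voters from $W$.

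Start with $W=V$ and repeat $\lceil\log(2/\delta)\rceil$ times. The sizes of the sets $W$ sum to at most $2|V|$. So any candidate is preferred to $A$ by at most $4|V|/(t+1)\le\delta|V|/2$ of the removed voters. At most $\delta|V|/2$ voters are never removed. ∎

### B.2 Proof of Lemma 7

We may assume $d\ge1$. Let $h_2$ be the binary entropy function. Choose $0<\delta<1/2$ with $2h_2(\delta)<\varepsilon$, and let $\kappa=\kappa(\delta/2)$. Then choose $\eta>0$ with $\eta(\kappa+1)<\varepsilon$. Below, $\tilde O$ hides powers of $\log R$, and all constants may depend on $\varepsilon$.

We build $R^{O(1)}$ sets of corners, each with a counter. A point $c$ is processed by incrementing counters whose sets partition $\{o:c\le o\}$. At the end, each corner sums the counters of the sets that contain it. It suffices to build this structure in time $R^{O(1)}$ and to process each point in time $O(R^\varepsilon)$.

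**Step 1: Few coordinates.** Suppose that only a set $J$ of at most $\delta d$ coordinates must be tested for a set $P$ of corners. We use multidimensional divide and conquer [Bentley, 1980; Chan, 2017].

If $J$ is empty, we increment a counter for $P$. If $|P|=1$, we test the corner directly. Otherwise, pick $i\in J$ and sort $P$ by coordinate $i$. Split it into a lower half $P^-$ and an upper half $P^+$, and let $\vartheta$ be the least $i$-th coordinate in $P^+$.

- If $c_i\le\vartheta$, all of $P^+$ passes coordinate $i$. We recurse on $(P^+,J\setminus\{i\})$ and on $(P^-,J)$.
- If $c_i>\vartheta$, all of $P^-$ fails. We recurse on $(P^+,J)$.

The stored recursion tree is ternary and has depth at most $\lceil\log R\rceil$, so it can be built in time $R^{O(1)}$. A given point visits at most two children of a node: one that keeps $J$ and one that shrinks it. A visited node is thus identified by a binary string of length at most $\lceil\log R\rceil$ with at most $\delta\log R$ ones. Processing a point takes $\tilde O(R^{h_2(\delta)})$ time.

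**Step 2: Cells.** Let $P$ now be the whole set of corners. A set $A\subseteq P$ of at most $\kappa$ corners cuts each axis into at most $\kappa+1$ intervals of the form $(\mathit{lo}_i,\mathit{hi}_i]$. A *cell* is a product of such intervals, one per axis. Over all choices of $A$, the number of cells is at most
$$
(R+1)^\kappa(\kappa+1)^d=R^{O(1)}.
$$
A corner $o$ is *undecided* in coordinate $i$ of a cell if $\mathit{lo}_i<o_i<\mathit{hi}_i$. Otherwise, the test $c_i\le o_i$ has the same outcome throughout the cell. The corner is *bad* for the cell if it is undecided in more than $\delta d$ coordinates.

*Claim. For every point $c$ and every $Y\subseteq P$, there is a set $A\subseteq Y$ with $|A|\le\kappa$ such that no corner of $Y$ is bad for the cell of $A$ that contains $c$.*

To prove this, take $Y$ as the candidates, and create two voters for each coordinate $i$. The first has utility $o_i$ for corners with $o_i<c_i$. The second has utility $-o_i$ for corners with $o_i\ge c_i$. All other utilities are $-\infty$.

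For any $A$, these voters have utilities $\mathit{lo}_i$ and $-\mathit{hi}_i$ for $A$, where $(\mathit{lo}_i,\mathit{hi}_i]$ is the interval containing $c_i$. If $o$ is undecided in coordinate $i$, one of them therefore prefers $o$ to $A$. Lemma 10 gives a set $A$ for which this happens in at most $(\delta/2)\cdot2d=\delta d$ coordinates, for every $o\in Y$. This proves the claim.

**Step 3: Finding a good cell.** Call a cell *heavy* if more than $R^{-\eta}|P|$ corners are bad for it. We construct a net $Y\subseteq P$ [Haussler and Welzl, 1987] that contains a bad corner of every heavy cell.

In any family of heavy cells, some corner is bad for at least an $R^{-\eta}$ fraction of the family. There are $R^{O(1)}$ cells, so greedy selection gives $|Y|=O(R^\eta\log R)$ in polynomial time.

Given $c$, we try all sets $A\subseteq Y$ of size at most $\kappa$ until one satisfies the claim. This takes $\tilde O(R^{\eta(\kappa+1)})$ time. The resulting cell has no bad corner in $Y$, so it is not heavy.

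**Step 4: The structure.** For each cell that is not heavy, we store two parts.

1. Among the corners that are not bad, discard those that fail a decided test. Group the rest by their sets of undecided coordinates, and build the structure of Step 1 for each group. There are at most $2^{h_2(\delta)d}\le R^{h_2(\delta)}$ groups.
2. On the bad corners, if there are any, repeat Steps 2–4 recursively with the same $R$.

A point finds its cell by Step 3. It is processed in every group of the first part, and then recursively in the second part. Every corner is discarded, placed in exactly one group, or passed to the recursion. Hence the incremented sets partition $\{o:c\le o\}$.

**Complexity.** Each level of recursion shrinks the set of corners by a factor of at least $R^\eta$, so there are at most $1/\eta+1$ levels. Each level multiplies the number of stored structures by $R^{O(1)}$, so the total construction time is $R^{O(1)}$. A point visits one cell per level, and is processed in time
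$$
\tilde O\big(R^{\eta(\kappa+1)}+R^{2h_2(\delta)}\big)=O(R^\varepsilon).
$$
This proves Lemma 7. ∎
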